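# Instance-Optimal Single-Copy Shadow Tomography at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in quantum learning theory is to determine how many copies of an unknown $d$-dimensional state are needed to estimate a *given* list of $m$ observables, when the copies are measured one at a time. Chen, Gong and Ye (2024) answered this for Pauli observables. Chen, Gong and Zhou (2026) answered it for general observables at accuracies below a threshold that shrinks with $d$. We treat the general case, using a one-copy minimax quantity that we call the *Hellinger modulus*.

- The modulus determines the adaptive copy complexity for every list of observables, every accuracy and every family of allowed measurements, up to a factor $O(\log m)$ and an arbitrarily small relative change in accuracy. For failure probabilities below $1/(3m)$, it determines the minimax error up to universal constants.
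- Estimating all the observables is no harder than certifying their values at a known state, up to a factor $O(\log m)$ and a constant factor in accuracy.
- With unrestricted measurements, the Fisher information rate $\Gamma/\varepsilon^2$ is correct, up to $O(\log m)$, whenever $\varepsilon\lesssim\sqrt{\Gamma/m}$. This threshold does not involve $d$, and it is sharp. In particular, some instances have $\Gamma=O(1)$ but need $\Omega(\sqrt d)$ copies at constant accuracy.

The last two results answer two questions of Chen, Gong and Zhou for the usual maximum-error criterion.

## 1 Introduction

Shadow tomography (Aaronson, 2018) is the task of predicting many expectation values of a quantum state from few copies of it. Most experiments cannot store several copies coherently. They measure each copy separately, often with a restricted or noisy set of measurements, and may use earlier outcomes to choose the next one.

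In the worst case this takes about $\min\{m,d\}/\varepsilon^2$ copies (Huang, Kueng and Preskill, 2020; Chen, Cotler, Huang and Li, 2021). A particular list of observables can be exponentially cheaper, for instance if its members commute, are local, or have low rank. We identify the quantity that governs the cost of every list, and give an algorithm that attains it.

### 1.1 Single-Copy Shadow Tomography

An instance has three parts, all known to the learner:

- Hermitian matrices $O_1,\dots,O_m$ on $\mathbb C^d$. We write $o_j(\rho)=\operatorname{tr}(O_j\rho)$.
- A nonempty compact convex set $\mathcal S$ of density matrices. The usual choice is the set of all states.
- A nonempty family $\mathcal M$ of measurements. A measurement is a finite collection $M=(M_x)$ of positive semidefinite matrices that sum to $I$.

The learner may randomize, so we assume without loss of generality that $\mathcal M$ is closed under finite *mixtures*. The mixture of measurements $M^{(i)}$ with weights $q_i$ has elements $q_iM^{(i)}_x$, indexed by pairs $(i,x)$. An instance is *unrestricted* if $\mathcal S$ contains all states and $\mathcal M$ contains all measurements.

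An unknown state $\rho\in\mathcal S$ is fixed. In each round $t=1,\dots,n$:

1. The learner chooses $M^t\in\mathcal M$, using past outcomes and its own randomness.
2. It observes $x_t$, which equals $x$ with probability $\operatorname{tr}(M^t_x\rho)$.

The learner then outputs $\hat o_1,\dots,\hat o_m$. It is *$(\varepsilon,\delta)$-accurate* if, for every $\rho\in\mathcal S$, we have $\max_j|\hat o_j-o_j(\rho)|\le\varepsilon$ with probability at least $1-\delta$.

Let $N(\varepsilon,\delta)$ be the least $n\ge1$ for which an $(\varepsilon,\delta)$-accurate learner exists. Let $\mathrm{Err}(n,\delta)$ be the infimum of the values of $\varepsilon$ achievable with $n$ copies.

### 1.2 Background: $\chi^2$-Divergence and Fisher Information

Two instance-wise characterizations are known.

**Pauli observables.** Chen, Gong and Ye (2024) treat sets of Pauli operators, with $\mathcal M$ closed under Pauli conjugation. They show that a minimax $\chi^2$-divergence between $I/d$ and the states $(I+3\varepsilon O_j)/d$ determines the copy complexity up to $O(\log m)$. Their algorithm relies on the Pauli group structure.

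**High precision.** Chen, Gong and Zhou (2026) treat unrestricted instances. Call a tuple $(M,g_1,\dots,g_m)$ *unbiased* if $\sum_xg_j(x)M_x=O_j$ for every $j$, and define
$$
\Gamma=\sup_{\sigma}\ \inf_{(M,g)\text{ unbiased}}\ \max_j\ \operatorname{Var}_\sigma(g_j). \tag{1}
$$
This is the variance form of their inverse Fisher information $\Gamma_\infty$. They prove that the copy complexity is $\Gamma/\varepsilon^2$, up to logarithms, when $\varepsilon$ is below an instance-dependent threshold. Their algorithm starts with tomography of the whole state, and its threshold is $O(1/d)$, which is exponentially small in the number of qubits.

Sections 2.2 and 2.3 of the latter paper raise two questions.

- **Question 1.** For Pauli observables, the problem of distinguishing one known state from alternatives gives a tight lower bound at every accuracy. Does this hold for general observables?
- **Question 2.** When $m$ is much smaller than $d$, is the dependence of the threshold on $d$ necessary?

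### 1.3 The Hellinger Modulus and Overview of Results

For a measurement $M$, define the squared Hellinger distance between outcome distributions and the associated ball:
$$
H_M^2(\rho,\sigma)=\sum_x\Big(\sqrt{\operatorname{tr}(M_x\rho)}-\sqrt{\operatorname{tr}(M_x\sigma)}\Big)^2,
\qquad
B_r(\sigma,M)=\{\rho\in\mathcal S: H^2_M(\rho,\sigma)\le r\}.
$$
For $r>0$, the *Hellinger modulus* of the instance is
$$
\omega(r)=\sup_{\sigma\in\mathcal S}\ \inf_{M\in\mathcal M}\ \omega(r;\sigma,M),
\qquad
\omega(r;\sigma,M)=\frac12\max_j\ \max_{\rho,\rho'\in B_r(\sigma,M)}\big(o_j(\rho)-o_j(\rho')\big). \tag{2}
$$
Here the measurement is chosen with full knowledge of a reference state $\sigma$. It is charged for how much the observables can vary among states whose outcomes resemble those of $\sigma$.

This is the estimation form of the constrained Decision-Estimation Coefficient of Foster, Golowich and Han (2023), which is in turn an interactive version of the modulus of continuity of Donoho and Liu (1991).

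**Theorem (informal).** *For every instance and every fixed $\gamma\in(0,1)$:*

- *Lower bound:* $\ \mathrm{Err}(n,\delta)\ge(1-\gamma)\,\omega\big(\Omega(\log(1/\delta)/n)\big)$.
- *Upper bound:* $\ \mathrm{Err}(n,\delta)\le(1+\gamma)\,\omega\big(O(\log(m/\delta)/n)\big)$.

The upper bound is the main contribution. The learner does not know a good reference state and cannot afford to learn one. General bounds based on the Decision-Estimation Coefficient pay for this with the metric entropy of the set of models or of the set of answers. Here these can be as large as $d^2$ and $m$. Our algorithm never estimates the state, and pays only $\log m$.

**Main results for unrestricted measurements.** We also determine how the modulus compares with Fisher information.

**Theorem (informal).** *For every unrestricted instance and every $r>0$,*
$$
\sqrt{\frac{\Gamma r}{1+mr}}\ \lesssim\ \omega(r)\ \lesssim\ \sqrt{\Gamma r\,(1+mr)}.
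$$
*The factor $1+mr$ in the upper bound cannot be improved.*

Up to logarithms, the asymptotic rate therefore takes over after $m$ copies, whatever the dimension. With fewer copies it can underestimate the cost by a factor exponential in the number of qubits.

**Scope.** Our results concern copy complexity for the maximum error over the observables, and we make no claim about running time. We do not characterize protocols that measure several identical copies jointly.

### 1.4 Preliminaries

When $M$ is clear from context, $\mathbb E_\rho f=\sum_xf(x)\operatorname{tr}(M_x\rho)$, and $\operatorname{Var}_\rho$ is the corresponding variance. Logarithms are natural.

The distance $H_M$ satisfies the triangle inequality and $H_M^2(\rho,\rho')\le\|\rho-\rho'\|_1$. For a mixture, $H^2_M$ is the weighted average of the squared distances of the components.

The map $\rho\mapsto H_M^2(\rho,\sigma)$ is convex and vanishes at $\sigma$. Hence
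$$
H_M^2\big(\sigma+\alpha(\rho-\sigma),\sigma\big)\le\alpha\,H_M^2(\rho,\sigma)\qquad\text{for }\alpha\in[0,1]. \tag{3}
$$
The function $\omega$ is nondecreasing. Shrinking a ball toward its center and using (3) gives
$$
\omega(\kappa r)\le\kappa\,\omega(r)\qquad\text{for }\kappa\ge1. \tag{4}
$$
To express bounds in terms of copies, we set
$$
K(\varepsilon)=\inf\{1/r:\ \omega(r)\le\varepsilon\},\qquad \inf\varnothing=\infty.
$$

### 1.5 Organization

Sections 2 and 3 prove the lower and upper bounds. Section 4 gives a dual form of the modulus and compares it with $\Gamma$. Section 5 answers Questions 1 and 2 and discusses other work, and Section 6 contains examples. Proofs not given in the main text are in the appendices.

## 2 Lower Bounds

We prove lower bounds for two tasks that are easier than shadow tomography.

### 2.1 Main Results

In the first task, the learner only needs to be accurate on each observable separately.

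**Theorem 2.1 (Main Lower Bound: Estimation).** *Let $\delta\in(0,1/3]$ and $\gamma\in(0,1)$. Suppose that an $n$-copy learner satisfies $\mathbb P_\rho(|\hat o_j-o_j(\rho)|\le\varepsilon)\ge1-\delta$ for every $\rho\in\mathcal S$ and every $j$. Then*
$$
\varepsilon\ \ge\ (1-\gamma)\,\omega\!\left(\frac{\gamma\log(1/\delta)}{100\,n}\right).
$$

The second task is certification. We write $\mathbb P_\rho$ for the law of the transcript, including the random seed, when the state is $\rho$. Let $N_{\rm cert}(\varepsilon)$ be the least $n\ge1$ with the following property: for each $\sigma\in\mathcal S$, there is an adaptive $n$-copy strategy, which may depend on $\sigma$, such that
$$
\mathrm{TV}(\mathbb P_\sigma,\mathbb P_\rho)\ge\tfrac13\qquad\text{for all }\rho\in\mathcal S\text{ with }\max_j|o_j(\rho)-o_j(\sigma)|>\varepsilon .
$$
Thus the tester knows $\sigma$ in advance, and may even be told the alternative $\rho$ once it has finished measuring.

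**Theorem 2.2 (Main Lower Bound: Certification).** *For every $\varepsilon>0$, we have $K(3\varepsilon/2)\le75\,N_{\rm cert}(\varepsilon)$.*

**Proof techniques.** We use the algorithm-dependent two-point method of Foster, Golowich and Han (2023). The learner is run on a reference state, and two alternatives are chosen in the Hellinger ball of its average measurement.

We then move each alternative slightly toward the reference. This bounds the likelihood ratios on one side, so the chain rule for relative entropy applies and gives the factor $\log(1/\delta)$.

### 2.2 Proof of the Lower Bounds (Theorems 2.1 and 2.2)

Given $\sigma$ and $\gamma$, write $\rho^\gamma=(1-\gamma)\rho+\gamma\sigma\in\mathcal S$.

**Lemma 2.3.** *Fix an $n$-copy strategy, $\sigma\in\mathcal S$, $r>0$ and $\gamma\in(0,1)$. There is $M\in\mathcal M$ such that*
$$
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\rho^\gamma})\le\frac{9nr}{2\gamma}\qquad\text{for all }\rho\in B_r(\sigma,M).
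$$

**Proof.** Let
$$
D(\rho)=\frac1n\sum_{t=1}^n\mathbb E\big[H^2_{M^t}(\rho,\sigma)\big],
$$
where the expectation is over a run on $\sigma$.

The functions $\rho\mapsto H^2_{M'}(\rho,\sigma)$, for $M'\in\mathcal M$, are uniformly bounded. They are also equicontinuous, because $|H_{M'}(\rho,\sigma)-H_{M'}(\rho',\sigma)|\le\|\rho-\rho'\|_1^{1/2}$. The law of large numbers on a finite net of $\mathcal S$ therefore gives a finite mixture $M$ with
$$
\sup_{\rho\in\mathcal S}\big|H_M^2(\rho,\sigma)-D(\rho)\big|\le r/8.
$$
For $\rho\in B_r(\sigma,M)$, inequality (3) then gives $D(\rho^\gamma)\le D(\rho)\le9r/8$.

For any measurement, let $p$ and $q$ be the outcome distributions of $\sigma$ and $\rho^\gamma$. Since $q\ge\gamma p$,
$$
\mathrm{KL}(p\|q)\le\sum_{x:q_x>0}\frac{(p_x-q_x)^2}{q_x}
=\sum_{x:q_x>0}(\sqrt{p_x}-\sqrt{q_x})^2\Big(1+\sqrt{p_x/q_x}\Big)^2
\le\frac4\gamma\sum_x(\sqrt{p_x}-\sqrt{q_x})^2 .
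$$
By the chain rule, $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\rho^\gamma})\le(4n/\gamma)D(\rho^\gamma)\le 9nr/(2\gamma)$. ∎

**Proof of Theorem 2.1.** Set $r=\gamma\log(1/\delta)/(100n)$. Fix $\sigma$ and take $M$ from Lemma 2.3. It suffices to show that $(1-\gamma)\,\omega(r;\sigma,M)\le\varepsilon$.

Suppose not. Then there are $j$ and $\rho_1,\rho_2\in B_r(\sigma,M)$ with $o_j(\rho_1^\gamma)-o_j(\rho_2^\gamma)>2\varepsilon$. The events $A_i=\{|\hat o_j-o_j(\rho_i^\gamma)|\le\varepsilon\}$ are disjoint, so $\mathbb P_\sigma(A_i)\le1/2$ for some $i$. Accuracy gives $\mathbb P_{\rho_i^\gamma}(A_i)\ge1-\delta$. By data processing,
$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\rho_i^\gamma})\ \ge\ \frac12\log\frac1{4\delta(1-\delta)}\ \ge\ \frac1{20}\log\frac1\delta .
$$
The last step holds because $4\delta^{0.9}(1-\delta)$ is increasing on $(0,1/3]$ and is less than $1$ at $\delta=1/3$.

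Lemma 2.3 bounds the same divergence by $0.045\log(1/\delta)$, which is a contradiction. ∎

**Proof of Theorem 2.2.** Assume that $n=N_{\rm cert}(\varepsilon)$ is finite, and fix $\sigma$. Apply Lemma 2.3 to the strategy for $\sigma$, with $\gamma=1/3$ and $r=1/(75n)$.

Every $\rho\in B_r(\sigma,M)$ has $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\rho^\gamma})\le0.18$. By Pinsker's inequality, the total variation distance is at most $0.3<1/3$. The certification guarantee then forces $\frac23\max_j|o_j(\rho)-o_j(\sigma)|\le\varepsilon$. Since $\sigma$ was arbitrary, $\omega(r)\le3\varepsilon/2$. ∎

## 3 Upper Bounds

Our algorithm reads an upper estimate and a lower estimate of every observable from each outcome. Both are valid for all states. The gap between them is observed, so the algorithm can tell which observables still need attention.

### 3.1 Brackets

**Definition 3.1.** Let $\lambda>0$. A *$\lambda$-bracket* consists of a measurement $M\in\mathcal M$ and real functions $g_j^+,g_j^-$ of its outcome such that, for all $\rho\in\mathcal S$ and all $j$,
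$$
\mathbb E_\rho\exp\!\Big(\frac{o_j(\rho)-g_j^+}{\lambda}\Big)\le1,
\qquad
\mathbb E_\rho\exp\!\Big(\frac{g_j^--o_j(\rho)}{\lambda}\Big)\le1. \tag{5}
$$
Its *half-gaps* are $\Delta_j=(g_j^+-g_j^-)/2$.

A mixture of $\lambda$-brackets is a $\lambda$-bracket: on outcome $(i,x)$, use the functions of the $i$-th component.

The next proposition is the key step. Once the observables are weighted, a single bracket is narrow on average for *every* state.

**Proposition 3.2.** *Let $r>0$, $a>\omega(r)$ and $\lambda=2a/r$. For every probability vector $w$ on $[m]$, there is a $\lambda$-bracket with*
$$
\sum_jw_j\,\mathbb E_\rho\,e^{\Delta_j/\lambda}\ \le\ e^{a/\lambda}\qquad\text{for all }\rho\in\mathcal S. \tag{6}
$$

### 3.2 Algorithm and Upper Bound

> **Algorithm 1: Reweighted Brackets**
>
> **Parameters:** number of copies $n$, radius $r>0$, width $a>\omega(r)$. Set $\lambda=2a/r$.
>
> For $t=1,\dots,n$:
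> 1. Set $w_j^t\propto\exp\big(\lambda^{-1}\sum_{s<t}\Delta_j^s(x_s)\big)$ for $j\in[m]$.
> 2. Choose a $\lambda$-bracket $(M^t,g^{t,\pm})$ that satisfies (6) with $w=w^t$. Let $\Delta^t_j$ be its half-gaps.
> 3. Measure the next copy with $M^t$ and record $x_t$.
>
> **Output:** $\displaystyle\hat o_j=\frac1{2n}\sum_{t=1}^n\big(g_j^{t,+}(x_t)+g_j^{t,-}(x_t)\big)$.

**Main result.** The guarantee does not require identical copies. We allow the $t$-th copy to be in a state $\rho_t\in\mathcal S$ that depends arbitrarily on the earlier outcomes.

**Theorem 3.3 (Main Upper Bound).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\max_j\Big|\hat o_j-\frac1n\sum_{t=1}^no_j(\rho_t)\Big|\ \le\ a\Big(1+\frac{4\log(3m/\delta)}{nr}\Big).
$$
*In particular, for every $\gamma>0$,*
$$
\mathrm{Err}(n,\delta)\le(1+\gamma)\,\omega\!\left(\frac{4\log(3m/\delta)}{\gamma n}\right).
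$$

Together with Theorem 2.1, this gives the characterization.

**Corollary 3.4.** *For every instance, $\varepsilon>0$, $\delta\in(0,1/3]$ and $\gamma\in(0,1)$,*
$$
\frac{\gamma}{100}\,K\!\Big(\frac{\varepsilon}{1-\gamma}\Big)\log\frac1\delta
\ \le\ N(\varepsilon,\delta)\ \le\
1+\frac4\gamma\,K\!\Big(\frac\varepsilon{1+\gamma}\Big)\log\frac{3m}\delta .
$$
*If $\delta\le1/(3m)$, then for every $n$,*
$$
\frac1{400}\,\omega\!\Big(\frac{\log(1/\delta)}n\Big)\ \le\ \mathrm{Err}(n,\delta)\ \le\ 9\,\omega\!\Big(\frac{\log(1/\delta)}n\Big).
$$

**Proof.** The lower bound on $N$ restates Theorem 2.1.

For the upper bound, take an integer $n>\frac4\gamma K(\frac{\varepsilon}{1+\gamma})\log\frac{3m}\delta$. Some $r$ satisfies $\omega(r)\le\varepsilon/(1+\gamma)$ and $4\log(3m/\delta)/(nr)<\gamma$. Apply Theorem 3.3 with $a$ slightly above $\varepsilon/(1+\gamma)$.

For the second display, the lower bound follows from Theorem 2.1 with $\gamma=1/2$ and from (4). The upper bound follows from Theorem 3.3 with $r=\log(1/\delta)/n$, since $\log(3m/\delta)\le2\log(1/\delta)$. ∎

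### 3.3 Proof of the Upper Bound (Theorem 3.3)

We use the minimax theorem twice, in the form of Lemma A.1. The first use builds a bracket for a known reference state, by the duality method of Juditsky and Nemirovski (2009). The second removes the reference state.

**Lemma 3.5.** *Suppose that $\omega(r;\sigma,M)<a$, and let $\lambda=2a/r$. For each $j$, there are numbers $l_j<o_j(\sigma)<u_j$ with $u_j-l_j<2a$, and positive functions $f_j^+,f_j^-$ on the outcomes of $M$, such that for all $\rho\in\mathcal S$,*
$$
\begin{aligned}
o_j(\rho)+\lambda\big(\mathbb E_\rho f_j^++\mathbb E_\sigma[1/f_j^+]-2\big)&\le u_j,\\
-o_j(\rho)+\lambda\big(\mathbb E_\rho f_j^-+\mathbb E_\sigma[1/f_j^-]-2\big)&\le-l_j .
\end{aligned} \tag{7}
$$

**Proof.** Drop the index $j$. Choose an open interval $(l,u)$ of length less than $2a$ that contains $o(\rho)$ for all $\rho\in B_r(\sigma,M)$. We claim that
$$
o(\rho)-\lambda H_M^2(\rho,\sigma)<u\qquad\text{for all }\rho\in\mathcal S. \tag{8}
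$$
This is immediate inside the ball. If $v=H_M^2(\rho,\sigma)>r$, then $\sigma+\frac rv(\rho-\sigma)$ lies in the ball by (3). Hence $\frac rv(o(\rho)-o(\sigma))\le2a$, and so $o(\rho)-\lambda v\le o(\sigma)<u$.

For $p,q\ge0$ we have $\inf_{z>0}(pz+q/z)=2\sqrt{pq}$. Therefore
$$
-H_M^2(\rho,\sigma)=\inf_{f>0}\big\{\mathbb E_\rho f+\mathbb E_\sigma[1/f]-2\big\}.
$$
Consider the affine functions
$$
\Phi_f(\rho)=o(\rho)+\lambda\big(\mathbb E_\rho f+\mathbb E_\sigma[1/f]-2\big).
$$
By (8), at every $\rho$ one of them is less than $u$. Lemma A.1 gives a convex combination $\sum_iq_i\Phi_{f_i}$ that is less than $u$ on all of $\mathcal S$. Since $\Phi_f$ is convex in $f$, the function $f^+=\sum_iq_if_i$ satisfies the first line of (7).

The same argument applied to $-o$ gives $f^-$. ∎

**Proof of Proposition 3.2.**

*A bracket for a known reference.* Fix $\sigma\in\mathcal S$. Choose $M$ with $\omega(r;\sigma,M)<a$ and apply Lemma 3.5. Omitting $j$, define
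$$
b^\pm=\mathbb E_\sigma[1/f^\pm]-1,\qquad
g^+=u-\lambda(\log f^++b^+),\qquad
g^-=l+\lambda(\log f^-+b^-).
$$
For every $\rho\in\mathcal S$, the inequality $y\le e^{y-1}$ and (7) give
$$
\mathbb E_\rho\,e^{(o(\rho)-g^+)/\lambda}
=e^{(o(\rho)-u)/\lambda+b^+}\,\mathbb E_\rho f^+
\le\exp\!\Big(\frac{o(\rho)-u}\lambda+b^++\mathbb E_\rho f^+-1\Big)\le1.
$$
The second condition in (5) follows in the same way, so we have a $\lambda$-bracket.

At the reference state,
$$
\mathbb E_\sigma e^{(g^+-u)/\lambda}=(1+b^+)e^{-b^+}\le1,
\qquad
\mathbb E_\sigma e^{(l-g^-)/\lambda}=(1+b^-)e^{-b^-}\le1.
$$
By Cauchy–Schwarz, for every $j$,
$$
\mathbb E_\sigma\,e^{\Delta_j/\lambda}\le e^{(u_j-l_j)/(2\lambda)}<e^{a/\lambda}. \tag{9}
$$

*Removing the reference.* Each $\lambda$-bracket defines an affine function $\rho\mapsto\sum_jw_j\mathbb E_\rho e^{\Delta_j/\lambda}$. By (9), at every point of $\mathcal S$ one of these functions is less than $e^{a/\lambda}$. By Lemma A.1, some finite convex combination of them is less than $e^{a/\lambda}$ everywhere. The corresponding mixture of brackets satisfies (6). ∎

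**Proof of Theorem 3.3.** Put $\ell=\log(3m/\delta)$, and define the averages
$$
\bar o_j=\frac1n\sum_to_j(\rho_t),\qquad G_j^\pm=\frac1n\sum_tg_j^{t,\pm}(x_t).
$$

*The brackets contain the truth.* Apply (5) in each round, conditionally on the past and on $\rho_t$. This gives
$$
\mathbb E\,e^{n(\bar o_j-G_j^+)/\lambda}\le1,\qquad \mathbb E\,e^{n(G_j^--\bar o_j)/\lambda}\le1.
$$
By Markov's inequality and a union bound, with probability at least $1-2\delta/3$,
$$
G_j^--\frac{\lambda\ell}n\ \le\ \bar o_j\ \le\ G_j^++\frac{\lambda\ell}n\qquad\text{for all }j. \tag{10}
$$

*All the brackets are narrow.* Let $W_t=\sum_j\exp\big(\lambda^{-1}\sum_{s\le t}\Delta^s_j(x_s)\big)$, so that $W_0=m$. The choice of weights gives
$$
\frac{W_t}{W_{t-1}}=\sum_jw_j^t\,e^{\Delta^t_j(x_t)/\lambda}.
$$
By (6), this ratio has conditional expectation at most $e^{a/\lambda}$. Thus $\mathbb EW_n\le me^{na/\lambda}$, and $W_n\le e^{\ell+na/\lambda}$ with probability at least $1-\delta/3$. Each summand of $W_n$ then obeys the same bound, so
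$$
\frac{G_j^+-G_j^-}2\ \le\ a+\frac{\lambda\ell}n\qquad\text{for all }j. \tag{11}
$$

*Concluding.* Since $\hat o_j=(G_j^++G_j^-)/2$, inequalities (10) and (11) give
$$
|\hat o_j-\bar o_j|\le a+\frac{2\lambda\ell}n=a\Big(1+\frac{4\ell}{nr}\Big).
$$
For the last claim of the theorem, take $r=4\ell/(\gamma n)$ and let $a\downarrow\omega(r)$. ∎

## 4 Hellinger Modulus: Structural Properties

Earlier guarantees for single-copy protocols are stated in terms of variances of unbiased estimators. We now express the modulus in similar terms. The proofs are in Appendix B.

### 4.1 A Dual Form: Sandwiching Estimators

A *sandwich* consists of $M\in\mathcal M$ and functions $h_j^\pm$ such that
$$
\mathbb E_\rho h_j^-\le o_j(\rho)\le\mathbb E_\rho h_j^+\qquad\text{for all }\rho\in\mathcal S\text{ and all } j.
$$
When $\mathcal S$ contains all states, this says $\sum_xh_j^-(x)M_x\preceq O_j\preceq\sum_xh_j^+(x)M_x$. Write $\operatorname{osc}(h)=\max h-\min h$, and define
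$$
\beta(r)=\sup_{\sigma\in\mathcal S}\ \inf_{\text{sandwiches}}\ \max_{j,\pm}\ \max\Big\{\mathbb E_\sigma[h_j^+-h_j^-],\ \sqrt{r\operatorname{Var}_\sigma(h_j^\pm)},\ r\operatorname{osc}(h_j^\pm)\Big\}.
$$

**Proposition 4.1.** *For every instance and every $r>0$, we have $\beta(r)/4\le\omega(r)\le4\beta(r)$.*

The three terms in $\beta$ are a bias, a variance and a range, as in Bernstein's inequality. Compared with (1), the dual form allows bias and charges for range. Both differences matter at finite accuracy.

### 4.2 Relationship to Fisher Information

For unrestricted instances, both differences disappear once $r\le1/m$.

**Theorem 4.2.** *For every unrestricted instance and every $r>0$,*
$$
\frac19\sqrt{\frac{\Gamma r}{1+mr}}\ \le\ \omega(r)\ \le\ 6\sqrt{\Gamma r\,(1+mr)} .
$$

**Proof techniques.** In each direction, we use the minimax theorem to obtain $m$ positive operators whose sum is bounded. After rescaling, these operators form a measurement.

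For the upper bound, they are the second-moment operators of an unbiased estimator. Measuring them exposes the states on which the estimator has a heavy tail. For the lower bound, they are the bias operators of a sandwich. Measuring them lets us subtract the bias.

## 5 Improvement over Prior Work

Corollary 3.4 extends the single-copy characterization of Chen, Gong and Ye (2024) to arbitrary observables and measurement families. For the maximum error, it also removes the precision restriction from the characterization of Chen, Gong and Zhou (2026). We now turn to the two questions of Section 1.2.

**Certification versus estimation.** The distinguishing task of Question 1 captures the cost of estimation at every accuracy.

**Corollary 5.1.** *For every instance, $\varepsilon>0$ and $\delta\in(0,1/3]$,*
$$
N_{\rm cert}(2\varepsilon)\ \le\ N(\varepsilon,\delta)\ \le\ 1+900\,N_{\rm cert}(\varepsilon/2)\,\log\frac{3m}\delta .
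$$

**Proof.** Run an $(\varepsilon,\delta)$-accurate learner and consider the event $\max_j|\hat o_j-o_j(\sigma)|\le\varepsilon$. It has probability at least $2/3$ under $\sigma$. It has probability at most $1/3$ under any $\rho$ that differs from $\sigma$ by more than $2\varepsilon$ on some observable. This proves the first inequality.

For the second, use Corollary 3.4 with $\gamma=1/3$, together with $K(3\varepsilon/4)\le75N_{\rm cert}(\varepsilon/2)$ from Theorem 2.2. ∎

**A dimension-free threshold.** The dependence on $d$ in Question 2 is not necessary.

**Corollary 5.2.** *There are universal constants $c,C>0$ such that every unrestricted instance satisfies the following for all $\delta\in(0,1/3]$. For every $\varepsilon>0$,*
$$
N(\varepsilon,\delta)\le1+C\Big(\frac\Gamma{\varepsilon^2}+\frac{\sqrt{m\Gamma}}\varepsilon\Big)\log\frac{3m}\delta .
$$
*For every $0<\varepsilon\le\frac1{26}\sqrt{\Gamma/m}$,*
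$$
c\,\frac\Gamma{\varepsilon^2}\log\frac1\delta\ \le\ N(\varepsilon,\delta)\ \le\ C\,\frac\Gamma{\varepsilon^2}\log\frac{3m}\delta .
$$

**Proof.** The two sides of Theorem 4.2 give
$$
K(\varepsilon/2)\le576\Big(\frac\Gamma{\varepsilon^2}+\frac{\sqrt{m\Gamma}}\varepsilon\Big),
\qquad
K(2\varepsilon)\ge\frac{\Gamma}{324\,\varepsilon^2}-m.
$$
Apply Corollary 3.4 with $\gamma=1/2$, noting that $K$ is nonincreasing. In the stated range of $\varepsilon$ we have $m\le\Gamma/(676\varepsilon^2)$, so the terms involving $m$ are absorbed. ∎

**The threshold is sharp.** A threshold depending on $m$ is unavoidable.

**Proposition 5.3.** *For every integer $k\ge2$, there is an unrestricted instance with $m=k^2$ projectors in dimension $d=k^2$ such that $\Gamma\le57$ and*
$$
\omega(r)\ge\frac14\min\Big\{1,\frac{\sqrt m\,r}{56^2}\Big\}\qquad\text{for all }r>0.
$$
*Consequently, $N(\varepsilon,\delta)=\Omega\big(\frac{\sqrt m}\varepsilon\log\frac1\delta\big)$ for all $\varepsilon<1/8$ and $\delta\le1/3$.*

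The proof is in Appendix C. At accuracy $\varepsilon=\kappa\sqrt{\Gamma/m}<1/8$, this instance needs $\Omega(\kappa)$ times the Fisher prediction $\Gamma\varepsilon^{-2}\log(1/\delta)$. So both the threshold and the term $\sqrt{m\Gamma}/\varepsilon$ in Corollary 5.2 are needed.

The example also completes the answer to Question 1. By Cauchy–Schwarz, an unbiased estimator with variance $V$ at $\sigma$ forces $\chi^2$-divergence at least $\varepsilon^2/V$ for every state that shifts its mean by $\varepsilon$. Lower bounds given by the reciprocal of a minimax one-copy $\chi^2$-divergence, such as Eq. (2.7) of Chen, Gong and Zhou (2026), are therefore $O(\Gamma/\varepsilon^2)$.

In Proposition 5.3 such bounds give $O(1)$ at constant accuracy, while $\Omega(\sqrt d)$ copies are required. The distinguishing task is tight in general, but its $\chi^2$ analysis is not.

### 5.1 Additional Related Work

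**Decision-Estimation Coefficient.** This quantity was introduced by Foster, Kakade, Qian and Rakhlin (2021). Its constrained form is due to Foster, Golowich and Han (2023), whose upper bounds include the cost of estimating the model.

For convex classes, that cost can be replaced by the logarithm of the number of decisions, of a fractional covering number, or of the number of convex pieces in a cover (Foster, Rakhlin, Sekhari and Sridharan, 2022; Chen, Foster, Han, Qian, Rakhlin and Xu, 2024; Chen and Rakhlin, 2025). A decision in shadow tomography is a vector in $\mathbb R^m$, so these terms can be of order $m$.

Solving a minimax problem inside exponential weights is the exploration-by-optimization technique of Lattimore and Szepesvári (2020). Algorithm 1 puts its weights on the $m$ gaps rather than on decisions, in the manner of approachability (Blackwell, 1956).

**Linear functionals.** For one functional and a fixed experiment, the Hellinger modulus gives the minimax rate over convex classes (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Seshadri et al. (2024) apply this theory to fidelity estimation with fixed measurement settings. These results do not address the adaptive choice of experiments shared among many functionals.

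**Shadow tomography.** Xu et al. (2026) compute optimal memoryless strategies for Pauli observables. Jeronimo, Huang and Liu (2026) and Grewal et al. (2026) give recent worst-case bounds for joint measurements on many copies, which is a different model.

## 6 Additional Examples

**Example 6.1 (The factor $\log m$).** Consider two unrestricted instances. The first consists of the operators $Z_1,\dots,Z_m$ on $m$ qubits. The second consists of $m$ copies of $Z_1$.

Both have $\omega(r)=\Theta(\sqrt r)$ for $r\le1$. The upper bound comes from measuring in the computational basis. The lower bound comes from the states $(I+\sqrt r\,Z_1)/d$ and $I/d$.

For $\delta=1/3$ and small $\varepsilon$, the second instance needs $\Theta(1/\varepsilon^2)$ copies. The first contains the classical problem of estimating the biases of $m$ independent coins, and needs $\Theta(\log m/\varepsilon^2)$. At constant confidence, the gap in Corollary 3.4 therefore cannot be closed using only the order of $\omega$.

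**Example 6.2 (One observable).** If $m=1$, the weights in Algorithm 1 never change, so the same bracket can be used in every round. Hence a nonadaptive protocol attains the optimal adaptive error up to a constant factor, for every family $\mathcal M$. One instance is estimating the energy of a Hamiltonian from noisy Pauli-basis measurements.

**Example 6.3 (Channels).** Sections 2 and 3 use only that the parameter set is compact and convex, and that outcome distributions are affine and uniformly Lipschitz in the parameter. These conditions hold for an unknown quantum channel used once per round, with the diamond norm in place of the trace norm. Corollary 3.4 therefore also characterizes the estimation of $m$ linear properties of a channel, for any allowed family of input states, ancillas and measurements.

## Appendix A: Minimax Theorem

**Lemma A.1.** *Let $\mathcal F$ be a family of affine functions on $\mathcal S$, and let $v\in\mathbb R$. Suppose that for each $\rho\in\mathcal S$, some $\Phi\in\mathcal F$ has $\Phi(\rho)<v$. Then some finite convex combination of members of $\mathcal F$ is less than $v$ on all of $\mathcal S$.*

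**Proof.** The open sets $\{\Phi<v\}$ cover the compact set $\mathcal S$. Take a finite subcover, given by $\Phi_1,\dots,\Phi_k$. Then $\max_\rho\min_i\Phi_i(\rho)<v$. The minimax theorem for a bi-affine function on finite-dimensional compact convex sets gives
$$
\min_{q}\max_\rho\sum_iq_i\Phi_i(\rho)=\max_\rho\min_i\Phi_i(\rho)<v,
$$
where $q$ ranges over probability vectors. ∎

## Appendix B: Omitted Proofs from Section 4

### B.1 Proof of Proposition 4.1

**Lemma B.1.** *Let $a>\omega(r)$ and $\sigma\in\mathcal S$. There is a sandwich such that, for all $j$,*
$$
\mathbb E_\sigma[h_j^+-h_j^-]\le2a,\qquad
\operatorname{Var}_\sigma(h_j^\pm)\le\frac{8a^2}r,\qquad
\operatorname{osc}(h_j^\pm)\le\frac{4a}r .
$$

**Proof.** Choose $M$ with $\omega(r;\sigma,M)<a$ and apply Lemma 3.5. Omitting $j$, set $z^\pm=\min\{f^\pm,2\}$ and
$$
h^+=u+\lambda\big(2-\mathbb E_\sigma[1/f^+]-z^+\big),\qquad
h^-=l-\lambda\big(2-\mathbb E_\sigma[1/f^-]-z^-\big).
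$$
Since $z^\pm\le f^\pm$, inequality (7) shows that this is a sandwich. Each function has oscillation at most $2\lambda=4a/r$.

For every $f>0$ we have $1/f+\min\{f,2\}\ge2$. Hence $\mathbb E_\sigma h^+\le u$ and $\mathbb E_\sigma h^-\ge l$, so the expected gap is at most $2a$.

Evaluating (7) at $\rho=\sigma$ gives
$$
\mathbb E_\sigma\big[(f^\pm-1)^2/f^\pm\big]\le2a/\lambda=r.
$$
For every $f>0$ we also have $(\min\{f,2\}-1)^2\le2(f-1)^2/f$. Therefore
$$
\operatorname{Var}_\sigma(h^\pm)\le\lambda^2\,\mathbb E_\sigma(z^\pm-1)^2\le2\lambda^2r=8a^2/r. \qquad ∎
$$

Lemma B.1 gives $\beta(r)\le4\omega(r)$.

For the converse, let $p$ and $q$ be the outcome distributions of $\rho$ and $\sigma$, and let $h$ be any function of the outcome. Sum the identity
$$
p_x-q_x=(\sqrt{p_x}-\sqrt{q_x})^2+2\sqrt{q_x}\,(\sqrt{p_x}-\sqrt{q_x})
$$
against $h-\mathbb E_\sigma h$. For $\rho\in B_r(\sigma,M)$, Cauchy–Schwarz gives
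$$
|\mathbb E_\rho h-\mathbb E_\sigma h|\le r\operatorname{osc}(h)+2\sqrt{r\operatorname{Var}_\sigma(h)} .
$$
Suppose that a sandwich has all three terms in the definition of $\beta$ at most $b$. Then on the ball, $o_j(\rho)$ lies in the interval $[\mathbb E_\sigma h_j^--3b,\ \mathbb E_\sigma h_j^++3b]$, whose length is at most $7b$. Thus $\omega(r)\le\frac72\beta(r)$. ∎

### B.2 Proof of Theorem 4.2

We use the following identity in both directions. If $\tau=(\sigma+\rho)/2$, then
$$
\operatorname{Var}_\tau(g)=\tfrac12\operatorname{Var}_\sigma(g)+\tfrac12\operatorname{Var}_\rho(g)+\tfrac14(\mathbb E_\rho g-\mathbb E_\sigma g)^2 . \tag{12}
$$
Note that $\Gamma<\infty$, since one can measure a uniformly random $O_j$ and reweight the result.

**Upper bound.** Fix $\sigma$ and $\Gamma'>\Gamma$.

*Bounding the second-moment operators.* For an unbiased $(M,g)$, define
$$
V_j=\sum_x\big(g_j(x)-o_j(\sigma)\big)^2M_x\succeq0 .
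$$
Let $\mathcal U$ be the set of unbiased $(M,g)$ with $\operatorname{tr}(\sigma V_j)\le2\Gamma'$ for all $j$. This set is closed under mixtures, and the operators $V_j$ mix linearly.

Given a state $\rho$, choose an unbiased $(M,g)$ whose variances at $(\sigma+\rho)/2$ are all at most $\Gamma'$. By (12), it belongs to $\mathcal U$ and satisfies
$$
\operatorname{tr}(\rho V_j)=\operatorname{Var}_\rho(g_j)+\big(o_j(\rho)-o_j(\sigma)\big)^2\le4\Gamma'\qquad\text{for all }j .
$$
Apply Lemma A.1 to the functions $\rho\mapsto\sum_j\operatorname{tr}(\rho V_j)$. We obtain a single $(M,g)\in\mathcal U$ with
$$
\sum_jV_j\preceq5m\Gamma' I .
$$

*Measuring them.* Let $F$ be the measurement with elements $F_j=V_j/(5m\Gamma')$ and $F_0=I-\sum_jF_j$. Let $M'$ be the equal mixture of $M$ and $F$.

If $\rho\in B_r(\sigma,M')$, then $H_M^2(\rho,\sigma)\le2r$ and $H_F^2(\rho,\sigma)\le2r$. The $j$-th term of $H_F^2$ gives
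$$
\sqrt{\operatorname{tr}(\rho V_j)}\le\sqrt{\operatorname{tr}(\sigma V_j)}+\sqrt{10m\Gamma' r}.
$$
Let $p$ and $q$ be the outcome distributions of $\rho$ and $\sigma$ under $M$. By unbiasedness and Cauchy–Schwarz,
$$
\begin{aligned}
|o_j(\rho)-o_j(\sigma)|
&=\Big|\sum_x\big(g_j(x)-o_j(\sigma)\big)(\sqrt{p_x}+\sqrt{q_x})(\sqrt{p_x}-\sqrt{q_x})\Big|\\
&\le\Big(\sqrt{\operatorname{tr}(\rho V_j)}+\sqrt{\operatorname{tr}(\sigma V_j)}\Big)\sqrt{2r}\\
&\le\sqrt{\Gamma' r}\,\big(4+\sqrt{20mr}\big)\\
&\le 6\sqrt{\Gamma' r(1+mr)} .
\end{aligned}
$$
This bounds $\omega(r;\sigma,M')$. Take the supremum over $\sigma$ and let $\Gamma'\downarrow\Gamma$.

**Lower bound.** Fix $\sigma$ and $a>\omega(r)$. We construct an unbiased tuple with small variances at $\sigma$.

*Bounding the bias operators.* For a measurement $M$ and functions $h_1,\dots,h_m$, define
$$
R_j=\sum_xh_j(x)M_x-O_j.
$$
Let $\mathcal W$ be the set of tuples $(M,h)$ such that, for all $j$,
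$$
R_j\succeq0,\qquad \operatorname{tr}(\sigma R_j)\le4a,\qquad \mathbb E_\sigma\big(h_j-o_j(\sigma)\big)^2\le\frac{16a^2}r+16a^2 .
$$
This set is closed under mixtures, and the operators $R_j$ mix linearly.

Given a state $\rho$, apply Lemma B.1 at $\tau=(\sigma+\rho)/2$ and take $h_j=h_j^+$. Then $R_j\succeq0$ and $\operatorname{tr}(\tau R_j)\le2a$. Hence $\operatorname{tr}(\sigma R_j)$ and $\operatorname{tr}(\rho R_j)$ are both at most $4a$. By (12), $\operatorname{Var}_\sigma(h_j)\le16a^2/r$. Since
$$
\mathbb E_\sigma\big(h_j-o_j(\sigma)\big)^2=\operatorname{Var}_\sigma(h_j)+\big(\operatorname{tr}(\sigma R_j)\big)^2,
$$
the tuple belongs to $\mathcal W$.

Apply Lemma A.1 to the functions $\rho\mapsto\sum_j\operatorname{tr}(\rho R_j)$. We obtain a single $(M,h)\in\mathcal W$ with
$$
\sum_jR_j\preceq5am\,I .
$$

*Subtracting the bias.* Let $F$ be the measurement with elements $F_j=R_j/(5am)$ and $F_0=I-\sum_jF_j$. Use the equal mixture of $M$ and $F$, with
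$$
g_j=\begin{cases}
o_j(\sigma)+2\big(h_j(x)-o_j(\sigma)\big)&\text{if }M\text{ gives outcome }x,\\[2pt]
o_j(\sigma)-10am\,\mathbf 1\{i=j\}&\text{if }F\text{ gives outcome }i.
\end{cases}
$$
For every state $\rho$ we have $\mathbb E_\rho g_j=\mathbb E_\rho h_j-\operatorname{tr}(\rho R_j)=o_j(\rho)$, so the tuple is unbiased. Its variances satisfy
$$
\operatorname{Var}_\sigma(g_j)=2\,\mathbb E_\sigma\big(h_j-o_j(\sigma)\big)^2+10am\operatorname{tr}(\sigma R_j)
\le\frac{32a^2}r+32a^2+40a^2m\le81a^2\Big(\frac1r+m\Big).
$$
Take the supremum over $\sigma$ and let $a\downarrow\omega(r)$. This gives $\Gamma\le81\,\omega(r)^2(1+mr)/r$. ∎

## Appendix C: Omitted Proofs from Section 5

**Proof of Proposition 5.3.** Split the standard basis of $\mathbb C^d$, where $d=k^2$, into $k$ blocks of size $k$, with projectors $P_1,\dots,P_k$. For unitaries $U_1,\dots,U_k$, take the observables
$$
\Pi_{s,i}=U_sP_iU_s^\dagger,\qquad s,i\in[k].
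$$
For $c\in\mathbb R^{k\times k}$, viewed as a vector, define
$$
A_c=\sum_{s,i}c_{s,i}\big(\Pi_{s,i}-I/k\big),\qquad \|c\|_*=\max\big\{\|c\|_\infty,\ \|c\|_2/\sqrt k\big\}.
$$

*Choosing the unitaries.* We show that some choice satisfies
$$
\|A_c\|_{\rm op}\le56\,\|c\|_*\qquad\text{for all }c. \tag{13}
$$
This is a finite-dimensional version of the norm inequality for free sums of Voiculescu (1998). We give a direct proof.

Draw the $U_s$ independently from Haar measure. Fix a unit vector $\psi$ and a vector $c$ with $\|c\|_*\le1$. Put $p_{s,i}=\langle\psi|\Pi_{s,i}|\psi\rangle$.

The vectors $U_s^\dagger\psi$ are independent normalized complex Gaussians. So we may write $p_{s,i}=Y_{s,i}/\sum_{i'}Y_{s,i'}$, where the $Y_{s,i}$ are independent $\mathrm{Gamma}(k,1)$ variables. The denominators are independent of $p$ and have mean $d$. Hence $\mathbb E[Y_{s,i}\mid p]=d\,p_{s,i}$.

By Jensen's inequality, and since $-\log(1-y)-y\le y^2$ for $|y|\le1/2$,
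$$
\mathbb E\,e^{\frac d2\langle\psi|A_c|\psi\rangle}
\le\prod_{s,i}\mathbb E\,e^{c_{s,i}(Y_{s,i}-k)/2}
=\prod_{s,i}\Big(\frac{e^{-c_{s,i}/2}}{1-c_{s,i}/2}\Big)^k
\le e^{k\|c\|_2^2/4}\le e^{d/4}.
$$
Applying this to $c$ and $-c$ gives
$$
\mathbb P\big(|\langle\psi|A_c|\psi\rangle|>14\big)\le2e^{-6.75d}.
$$

By the volume bound, the unit ball of $\|\cdot\|_*$ has a $\frac12$-net of size at most $5^d$ in that norm. The unit sphere of $\mathbb C^d$ has a $\frac14$-net of size at most $9^{2d}$. Since $2\cdot405^de^{-6.75d}<1$, some choice of unitaries has $|\langle\psi|A_c|\psi\rangle|\le14$ on the product of the two nets. Passing from each net to the full set costs a factor of $2$. This proves (13).

*Bounding $\Gamma$.* Given $\sigma$, let $\mu_s=\max_i\operatorname{tr}(\sigma\Pi_{s,i})>0$. Let $c$ be the indicator of one maximizing index $i$ for each $s$. Then $\|c\|_*=1$, so (13) gives $\sum_s\mu_s\le57$.

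Choose $s$ with probability $q_s=\mu_s/\sum_{s'}\mu_{s'}$ and measure $(\Pi_{s,i})_i$. The estimator $\mathbf 1\{\text{outcome}=(s,i)\}/q_s$ is unbiased for $\Pi_{s,i}$. Its second moment under $\sigma$ is $\operatorname{tr}(\sigma\Pi_{s,i})/q_s\le57$. Hence $\Gamma\le57$.

*Bounding the modulus.* For a state $\tau$, let
$$
y_{s,i}=k\operatorname{tr}(\tau\Pi_{s,i})-1,\qquad S=\sum_{s,i}\min\{y_{s,i}^2,|y_{s,i}|\}.
$$
Let $c$ be $y$ with its entries clipped to $[-1,1]$. Then $\|c\|_2^2\le S$ and $S=\langle c,y\rangle=k\operatorname{tr}(\tau A_c)$. By (13), $S/k\le56\max\{1,\sqrt{S/k}\}$. Therefore
$$
S\le56^2k. \tag{14}
$$

Take the reference $\sigma=I/d$ and the alternatives
$$
\rho_{s,i}=(1-\alpha)\sigma+\alpha\,\Pi_{s,i}/k,\qquad\alpha\in(0,1].
$$
Fix any measurement $M$. For an outcome $x$ with $M_x\ne0$, define $y$ from the state $\tau=M_x/\operatorname{tr}M_x$. The likelihood ratio of $\rho_{s,i}$ to $\sigma$ at $x$ is $1+\alpha y_{s,i}$, and
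$$
\big(\sqrt{1+\alpha y_{s,i}}-1\big)^2\le\alpha\min\{y_{s,i}^2,|y_{s,i}|\}.
$$
Average over $(s,i)$, and over $x$ drawn under $\sigma$. By (14),
$$
\frac1{k^2}\sum_{s,i}H_M^2(\rho_{s,i},\sigma)\le\frac{56^2\alpha}k .
$$

Set $\alpha=\min\{1,kr/56^2\}$. Then some $\rho_{s,i}$ lies in $B_r(\sigma,M)$. It satisfies
$$
\operatorname{tr}\big(\Pi_{s,i}(\rho_{s,i}-\sigma)\big)=\alpha(1-1/k)\ge\alpha/2.
$$
Thus $\omega(r;\sigma,M)\ge\alpha/4$ for every $M$, which is the claimed bound on $\omega$.

For $\varepsilon<1/8$, this gives $K(2\varepsilon)\ge\sqrt m/(8\cdot56^2\,\varepsilon)$. Corollary 3.4 with $\gamma=1/2$ completes the proof. ∎
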